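# On whether a regression function can be learned without learning the missing data mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression when the response is missing not at random, with selection probability $1/(1+e^{g(x)}\varphi(y))$ and an unknown function $\varphi$ of smoothness $s$. One may hope to estimate the regression function in models where this mechanism cannot be estimated. We show that this is impossible, and we determine how much easier the regression can be. If any estimator of the regression function has rate $\omega(n^{-1/2})$, then an explicit estimator of the selection probability has rate $N_n^{-s}$, where $N_n$ is the number of iterations of $\omega$ that carry $n^{-1/2}$ to $1$. This is best possible for every rate function $\omega$. Thus parametric, polynomial and logarithmic regression rates force the rates $(\log n)^{-s}$, $(\log\log n)^{-s}$ and $(\log^* n)^{-s}$ for the mechanism. When $g$ is known, the first of these improves to $(\log n)^{-3s/2}$, and the exponent $3/2$ is sharp. No completeness condition or bound on the degree of ill-posedness is assumed. An application to classification is also given.

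**MSC2020 subject classifications:** Primary 62G05; secondary 62G08, 62C20, 62D10

**Keywords and phrases:** Regression, missing not at random, identifiability, minimax rate, ill-posed problem, classification.

## 1 Introduction

Let $(X,Y)$ be a random pair with regression function $m(x)=E[Y|X=x]$. Suppose that $X$ is always observed, whereas $Y$ is observed only when an indicator $\Delta$ equals 1. The response is not missing at random (NMAR) when the selection probability $\pi(x,y)=P(\Delta=1|X=x,Y=y)$ depends on $y$. Extending the exponential tilting model of Kim and Yu (2011), Mojirsheibani, Pouliot and Shakhbandaryan (2022) proposed the mechanism

$$\pi(x,y)=\frac{1}{1+\exp\{g(x)\}\,\varphi(y)},\tag{1}$$

in which $\varphi>0$ ranges over a totally bounded, possibly infinite dimensional, class. As in Shao and Wang (2016), $g$ is usually taken to be free of a part of $x$, called the instrument. A central aim of Mojirsheibani et al (2022) is to obtain a consistent estimator of $m$ without a consistent estimator of $\varphi$. This suggests a question about model (1) itself: *can $m$ be learned when $\pi$ cannot, and if not, how far apart can their rates be?*

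There are reasons to expect a large gap. The mechanism solves an ill-posed integral equation, and it is commonly identified by a completeness condition; see D'Haultfœuille (2010). For categorical variables, Beppu and Morikawa (2023) show that this condition is necessary for identifying the joint law. Yet Li et al (2023) show that mean functionals can be identified, and estimated at the root-$n$ rate, without it. Zhao and Ma (2022) fit a parametric regression without estimating the mechanism. Closest to our problem, Breunig et al (2018) give conditions under which a nonparametric estimator of $m$ avoids the ill-posedness of $\pi$. A similar gap is known in Gaussian and Poisson empirical Bayes problems, where the posterior mean has a nearly parametric rate and the prior only a logarithmic one; see Polyanskiy and Wu (2021) and Kang et al (2026). These results exhibit situations in which the target is easier than the nuisance. We know of no earlier result that bounds the gap in general.

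Our contributions are as follows. (i) When $\varphi$ is nonparametric, $m$ is identified if and only if $\pi$ is. (ii) Every rate for $m$ forces a rate for $\pi$. We find this rate, attain it with one estimator that does not know the rate for $m$, and prove that it cannot be improved. (iii) When $g$ is known, the answer changes near the parametric rate, and we find the sharp rates there too. Table 1 gives the main cases, in root mean squared error. Here $\log^* n$ is the number of logarithms needed to bring $n$ below 1.

**Table 1.** The best rate for $\pi$ that is implied by a given rate for $m$.

| Rate for $m$ | Rate for $\pi$, $g$ unknown | Rate for $\pi$, $g$ known |
|---|---|---|
| $n^{-1/2}$ | $(\log n)^{-s}$ | $(\log n)^{-3s/2}$ |
| $n^{-1/2}(\log n)^b$, $0<b\le 1/2$ | $(\log\log n/\log n)^{s}$ | $(\log n)^{-(3/2-b)s}$ |
| $n^{-1/2}(\log n)^b$, $b>1/2$ | $(\log\log n/\log n)^{s}$ | $(\log\log n/\log n)^{s}$ |
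| $n^{-a}$, $0<a<1/2$ | $(\log\log n)^{-s}$ | $(\log\log n)^{-s}$ |
| $(\log n)^{-a}$, $a>0$ | $(\log^* n)^{-s}$ | $(\log^* n)^{-s}$ |

Section 2 contains the main results. Subsection 2.1 deals with identification, Subsection 2.2 with rates, and Subsection 2.3 with known $g$. Section 3 gives an application to classification, and the proofs are in Section 4.

## 2 Main results

### 2.1 The model and its identifiability

Let $X\in\mathcal X\subset[-1,1]^d$ and $Y\in[-1,1]$. The data are $n$ iid copies of $(X,\Delta,\Delta Y)$. Let $\nu$ be the law of $(X,Y)$ given $\Delta=1$, and put

$$\nu f=\int f\,d\nu,\qquad \|f\|=(\nu |f|^2)^{1/2},\qquad Tf(x)=E[f(X,Y)\,|\,X=x,\Delta=1].$$

Write $\rho(x,y)=e^{g(x)}\varphi(y)$ for the odds of nonresponse, so that $\pi=1/(1+\rho)$. Every pair $(\nu,\rho)$ defines exactly one law of $(X,Y,\Delta)$. It equals $p\nu$ on $\{\Delta=1\}$ and $p\rho\,\nu$ on $\{\Delta=0\}$, where $p=1/(1+\nu\rho)$. Its regression function is

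$$m_\rho=\frac{T\big(y(1+\rho)\big)}{1+T\rho}.\tag{2}$$

For bounded $\rho$, the norm $\|\cdot\|$ is equivalent to the $L_2$ norm under the law of $(X,Y)$.

Fix $s>0$. The Hölder norm $\|f\|_{C^s}$ is the largest supnorm of the derivatives of orders $0,\dots,\lceil s\rceil-1$, plus the Hölder constant of order $s-\lceil s\rceil+1$ of the last of them. For $B\ge2$ let

$$\mathcal F(B)=\big\{\varphi:[-1,1]\to\mathbb R\ \big|\ \varphi\ge 1/B,\ \|\varphi\|_{C^s}\le B\big\}.$$

A *model* consists of a family $\mathcal N$ of complete-case laws $\nu$ and a class $\mathcal G$ of bounded functions $g$. Both are arbitrary. An instrument is expressed through $\mathcal G$, and any assumption on its strength through $\mathcal N$. What matters is that $\varphi$ varies freely in a Hölder ball. Thus we do not treat parametric classes of $\varphi$, or parametric restrictions on the full-data law of $Y$ given $X$.

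A parameter is *identified over* $\mathcal F(B)$ if it agrees $\nu$-a.e. at any two members of $\mathcal N\times\mathcal G\times\mathcal F(B)$ that have the same observed law.

**Theorem 1.** *In any model, if $m$ is identified over $\mathcal F(2B)$, then $\pi$ is identified over $\mathcal F(B)$. In particular, when $\varphi$ ranges over all positive $C^s$ functions, $m$ is identified if and only if $\pi$ is.*

**Remark 1.** Identification of $m$ at a single law would not suffice. Let $X=(Z,V)\in\{0,1\}^2$, $Y\in\{\pm\frac12,\pm1\}$ and $g=g(z)$, and take distinct $c_0,c_1\in(\frac14,1)$. For each $z$, the signed measures that annihilate $y^2-c_z$ and $y(y^2-c_z)$ form a plane containing a strictly positive measure. Let the two complete-case laws of $Y$ given $(z,v)$ span this plane. If $\rho$ has the same observed law as the odds $1$, then the odd part of $\varphi$ is proportional to both $y^3-c_0y$ and $y^3-c_1y$, so it vanishes. Hence $\rho-1$ is a multiple of $y^2-c_z$ for each $z$, and $m_\rho=m_1$ by (2). However, $\rho=(1+y^2)/(1+c_z)$ is such a function, so $\pi$ is not identified at this law.

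**Remark 2.** An exclusion restriction alone identifies neither $m$ nor $\pi$. Let $X$ be uniform and independent of $(Y,\Delta)$, let $Y=\pm1$ be equally likely under $\nu$, and take $g=0$. Then $\varphi(y)=1\pm y/2$ give the same observed law, but $m=\pm1/4$. Both laws satisfy Assumptions (A)–(G) in the December 2022 version of Mojirsheibani et al (2022), so Theorem 2 of that paper requires a further condition. The weighting identity in its Remark 2 is in general valid only at the true $\varphi$. We therefore use a different selection criterion below.

### 2.2 From a rate for the regression to a rate for the mechanism

For $\theta=m$ or $\theta=\pi$, define the minimax risk

$$R_n(\theta;B)=\inf_{\widehat\theta}\ \sup_{\mathcal N\times\mathcal G\times\mathcal F(B)}\big(E\|\widehat\theta-\theta\|^2\big)^{1/2}.$$

We impose two assumptions, in which $\beta\in(0,1]$ and $A_0<\infty$ are constants.

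**Assumption (A).** $\|g\|_{C^\beta}\le A_0$ on $\mathcal X$ for every $g\in\mathcal G$.

**Assumption (B).** For every $\nu\in\mathcal N$ and $\varphi\in\mathcal F(B)$, a version of $T\varphi$ satisfies $\|T\varphi\|_{C^\beta}\le A_0$ on the support of $X$.

These assumptions only ensure that certain ordinary regressions on $X$ can be estimated. They do not imply identifiability, as Remark 2 shows, and the value of $\beta$ will not affect the rates.

Our estimator keeps the search over a finite cover used by Mojirsheibani et al (2022). Put $\gamma=\max(d/\beta,1/s)$ and $\varepsilon_n=n^{-1/(\gamma+3)}$.

*Step 1.* Let $\mathcal R(B)=\{e^g\varphi: g\in\mathcal G,\ \varphi\in\mathcal F(B)\}$. Choose a supnorm $\varepsilon_n$-cover $\mathcal R_n\subset\mathcal R(B)$ with $\log|\mathcal R_n|=O(\varepsilon_n^{-\gamma})$. Such a cover exists because Hölder functions on $\mathcal X$ extend to the cube, and a $C^r$ ball on a $k$-dimensional cube has $\varepsilon$-entropy $O(\varepsilon^{-k/r})$; see van der Vaart and Wellner (1996; Theorem 2.7.1). Also, let $\mathcal Q_n$ be a partition of $[-1,1]^d$ into $O(\varepsilon_n^{-d/\beta})$ cubes of side at most $\varepsilon_n^{1/\beta}$.

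*Step 2.* Let $\widehat\rho_n$ minimize, over $\rho\in\mathcal R_n$, the total imbalance

$$\widehat L_n(\rho)=\sum_{Q\in\mathcal Q_n}\bigg|\frac1n\sum_{i=1}^n\Big(\Delta_i\big[1+\rho(X_i,Y_i)\big]-1\Big)I\{X_i\in Q\}\bigg|,\tag{3}$$

and put $\widehat\pi_n=1/(1+\widehat\rho_n)$.

**Definition.** *A rate function is a continuous, strictly increasing map $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nonincreasing and at least 2. With $\omega^{(j)}$ its $j$-th iterate, put*

$$N(\delta)=\min\{j\ge0:\ \omega^{(j)}(\delta)\ge1\},\qquad N_n=N(n^{-1/2}).$$

Note that $N_n\to\infty$ and $N_n=O(\log n)$ for every rate function.

**Theorem 2.** *Suppose that Assumptions (A) and (B) hold and that, for some rate function $\omega$,*

$$R_k(m;2B)=O\big(\omega(k^{-1/2})\big),\qquad k\to\infty.\tag{4}$$

*Then there are positive constants $c_1,c_2,c_3$ such that, for all $n\ge2$ and all members of $\mathcal N\times\mathcal G\times\mathcal F(B)$,*

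$$P\big\{\|\widehat\pi_n-\pi\|>c_1N_n^{-s}\big\}\le c_2\,e^{-c_3\sqrt n}.\tag{5}$$

*In particular, $R_n(\pi;B)=O(N_n^{-s})$.*

The iteration arises as follows. If two odds functions differ by $h$, then the data see $Th$, while the regression functions see $T(yh)$. So (4) says that multiplying $h$ by $y$ costs about one application of $\omega$. After a number of steps of order $N_n$ we control the products of $h$ with all polynomials of that degree, and these polynomials approximate $\varphi$ to order $N_n^{-s}$.

The estimator $\widehat\pi_n$ uses neither $\omega$ nor $\mathcal N$. This gives the following consequence.

**Corollary 1.** *Under Assumptions (A) and (B), if $R_n(m;2B)\to0$, then $R_n(\pi;B)\to0$, and $\|\widehat\pi_n-\pi\|\to0$ almost surely at every member of $\mathcal N\times\mathcal G\times\mathcal F(B)$.*

Can the rate in (5) be improved? The next result shows that it cannot, whatever $\omega$ may be.

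**Theorem 3.** *For every rate function $\omega$, every $s>0$ and every $B\ge2$, there is a model with an instrument and with $|\mathcal G|=2$ that satisfies Assumptions (A) and (B), and in which*

$$R_n(m;2B)=O\big(\omega(n^{-1/2})\big)\qquad\text{and}\qquad R_n(\pi;B)\asymp N_n^{-s}.$$

**An Example.** Consider the rate functions

$$2t,\qquad 2t\log^b(e^{1+b}+1/t),\qquad 2t+t^{2a},\qquad 2t+\log^{-a}(e^a+1/t),\tag{6}$$

where $a,b>0$, and $a<1/2$ in the third. For large $x=\log(1/t)$, one application of $\omega$ sends $x$ to $x-\log2$, $\ x-b\log x+O(1)$, $\ 2ax+O(1)$ and $a\log x+O(1)$, respectively. Hence $N_n$ has the orders

$$\log n,\qquad \log n/\log\log n,\qquad \log\log n,\qquad \log^* n.$$

Theorems 2 and 3 now give the middle column of Table 1.

### 2.3 The case where $g$ is known

Suppose next that $\mathcal G$ has one element. This includes the case $g=0$, where selection depends on $Y$ alone. The set of odds functions is now convex, so one can perturb it in many directions at once. Near the parametric rate this yields a stronger conclusion.

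**Theorem 4.** *(i) Suppose that $|\mathcal G|=1$, that Assumptions (A) and (B) hold, and that for some $0\le b\le1/2$,*

$$R_k(m;2B)=O\big(k^{-1/2}(\log k)^b\big).\tag{7}$$

*Then (5) holds with $(\log n)^{-(3/2-b)s}$ in place of $N_n^{-s}$.*

*(ii) For every row of Table 1 there is a model with $\mathcal G=\{0\}$, satisfying Assumptions (A) and (B), in which $R_n(m;2B)$ is at most of the order in the first column and $R_n(\pi;B)$ has exactly the order in the last column.*

## 3 Applications to classification with partially labeled data

Theorem 2 shows that a model which is informative about the conditional mean is also informative about other features of the full data. For instance, consider predicting the label $Y^\dagger=I\{Y\in D\}$, where $D$ is any Borel set. In general, the best classifier for this problem is not a function of $m$.

Let $\mathrm{err}(f)=P\{f(X)\ne Y^\dagger\}$, and let $\mathcal C_n$ be a finite class of classifiers with $\log|\mathcal C_n|\le n^{1/4}$. Let $\widehat f_n$ minimize over $\mathcal C_n$ the weighted error

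$$\frac1n\sum_{i=1}^n\frac{\Delta_i}{\widehat\pi_n(X_i,Y_i)}\,I\{f(X_i)\ne Y_i^\dagger\}.$$

**Theorem 5.** *Under the conditions of Theorem 2, there are positive constants $c_4,c_5,c_6$, not depending on $D$ or $\mathcal C_n$, such that*

$$P\Big\{\mathrm{err}(\widehat f_n)-\min_{f\in\mathcal C_n}\mathrm{err}(f)>c_4N_n^{-s}\Big\}\le c_5\,e^{-c_6\sqrt n}.$$

We do not claim that this rate is optimal for classification.

## 4 Proofs of the main results

We begin with five lemmas. The positive constants $c$ and $C$ may change from line to line. They may depend on $s,B,\beta,A_0,d,\omega,b$ and the constants in (4) and (7), but not on the sample size, $\nu$, $\delta$ or $K$.

Put $q=\lceil s\rceil+1$, and let $t_j(\cos\theta)=\cos j\theta$ be the Chebyshev polynomials. We use two classical facts; see DeVore and Lorentz (1993; Chapters 4 and 7). Markov's inequality gives $\|t_j^{(i)}\|_\infty\le j^{2i}$. Jackson's theorem states that a $C^s$ function $f$ on $[-1,1]$ is within $C\|f\|_{C^s}K^{-s}$, in supnorm, of a polynomial of degree at most $K$. The same holds for periodic functions and trigonometric polynomials.

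Since $\|f_1f_2\|_{C^s}\le C\|f_1\|_{C^s}\|f_2\|_{C^s}$, there is a $c_*\in(0,\frac12]$ such that

$$\rho\in\mathcal R(B),\quad\|f\|_{C^s}\le c_*\quad\Longrightarrow\quad \rho\cdot\big(1+f(y)\big)\in\mathcal R(2B).\tag{8}$$

Also, if $h=e^{g_1}\varphi_1-e^{g_0}\varphi_0$, then

$$\|h\|^2=\nu\big(e^{g_1}T(h\varphi_1)\big)-\nu\big(e^{g_0}T(h\varphi_0)\big).\tag{9}$$

**Lemma 1.** *Fix $\nu$. Let $\rho_0,\rho_1$ take values in $[c,C]$, let $P_0,P_1$ be the corresponding laws of one observation, and put $h=\rho_1-\rho_0$.*

*(i) $P_0=P_1$ if and only if $Th=0$. Moreover,*

$$m_{\rho_1}-m_{\rho_0}=\frac{T(yh)-m_{\rho_0}Th}{1+T\rho_1}.\tag{10}$$

*(ii) If $\|Th\|\le Ck^{-1/2}$, then for any points $\theta_0,\theta_1$ of a Hilbert space and any estimator $\widehat\theta$ based on $k$ observations,*

$$E_0\|\widehat\theta-\theta_0\|^2+E_1\|\widehat\theta-\theta_1\|^2\ge c\|\theta_1-\theta_0\|^2.$$

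*(iii) If (A) and (4) hold, $\nu\in\mathcal N$ and $\rho_0,\rho_1\in\mathcal R(2B)$, then $\|T(yh)\|\le C\omega(\|Th\|)$.*

A comparison of $T(yh)$ with $Th$ is used as an assumption by Breunig et al (2018). Part (iii) shows that such a comparison is necessary.

PROOF OF LEMMA 1. Identity (10) follows from (2). Take as dominating measure $\nu$ on $\{\Delta=1\}$ and the $X$-marginal of $\nu$ on $\{\Delta=0\}$. The density of $P_i$ is $p_i=1/(1+\nu\rho_i)$ on the first set and $p_iT\rho_i$ on the second. Since $\nu h=\nu(Th)$, this proves (i).

These densities are bounded below, and $|p_1-p_0|\le\|Th\|$. Hence $\mathrm{KL}(P_1,P_0)\le\chi^2(P_1,P_0)\le C\|Th\|^2$. The left side in (ii) is at least $\frac12\|\theta_1-\theta_0\|^2\int\min(dP_0^k,dP_1^k)$. The integral is at least $\frac12\exp\{-k\,\mathrm{KL}(P_1,P_0)\}$ by Tsybakov (2009; Lemma 2.6), which proves (ii).

For (iii), put $t=\|Th\|$. If $0<t\le1$, apply (ii) with $k=\lfloor t^{-2}\rfloor$ to get

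$$\|m_{\rho_1}-m_{\rho_0}\|\le C\omega(k^{-1/2})\le C\omega(\sqrt2\,t)\le C\omega(t).$$

For $t=0$ the same bound follows by letting $k\to\infty$, and for $t>1$ it is trivial. Now use (10) and $t\le\omega(t)$. $\square$

**Lemma 2.** *Suppose that (A) and (4) hold. Let $\nu\in\mathcal N$, $\rho_0,\rho_1\in\mathcal R(B)$ and $h=\rho_1-\rho_0$. If $0<\delta<1$ and $\|Th\|\le\delta$, then $\|h\|\le CN(\delta)^{-s}$.*

PROOF OF LEMMA 2. Let $K\ge1$ be an integer. By Markov's inequality we can choose $\epsilon=cK^{-2q}\le1$ so that $\|\epsilon t_j\|_{C^s}\le c_*$ for all $j\le K$. Put

$$\delta_j=\delta+\epsilon\max_{i\le j}\|T(ht_i)\|.$$

By (8), both $\rho_0(1+\epsilon t_j)$ and $\rho_1(1+\epsilon t_j)$ belong to $\mathcal R(2B)$. Applying Lemma 1(iii) to this pair and to the pair $\rho_0,\rho_1$ gives

$$\epsilon\|T(yht_j)\|\le\big\|T\big(yh(1+\epsilon t_j)\big)\big\|+\|T(yh)\|\le C\omega(\delta_j).$$

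Since $t_1=yt_0$ and $t_{j+1}=2yt_j-t_{j-1}$, we get $\delta_{j+1}\le C\omega(\delta_j)$. Because $\omega^{(r)}\ge2^{r-1}\omega$, there is an integer $r\ge1$, not depending on $K$, such that $\delta_{j+1}\le\omega^{(r)}(\delta_j)$. Also $\delta_0\le2\delta\le\omega(\delta)$, and therefore $\delta_K\le\omega^{(rK+1)}(\delta)$.

Write $N=N(\delta)$. As $h$ is bounded, we may assume $N\ge8r$. Take $K=\lfloor N/(4r)\rfloor$. For $j\le N-1$ we have $2^{N-1-j}\omega^{(j)}(\delta)\le\omega^{(N-1)}(\delta)<1$. Hence $\delta_K\le2^{2-3N/4}\le2^{-N/2}$.

Let $\rho_i=e^{g_i}\varphi_i$. Choose polynomials $\psi_i$ of degree at most $K$ with $\|\varphi_i-\psi_i\|_\infty\le CK^{-s}$. Their Chebyshev coefficients are at most $2\|\psi_i\|_\infty\le C$ in absolute value, so $\|T(h\psi_i)\|\le CK^{2q+1}2^{-N/2}$. By (9),

$$\|h\|^2\le CK^{2q+1}2^{-N/2}+CK^{-s}\|h\|.$$

Since $K\asymp N$, the lemma follows. $\square$

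**Lemma 3.** *Suppose that $\mathcal G=\{g\}$ and that (A) and (7) hold. Let $\nu\in\mathcal N$, $\varphi_0,\varphi_1\in\mathcal F(B)$ and $h=\varphi_1-\varphi_0$. If $0<\delta<1$ and $\|Th\|\le\delta$, then $\|h\|\le C\ell^{-(3/2-b)s}$, where $\ell=\log(1/\delta)$.*

Step 2 of the proof linearizes the regression over a hypercube, as in the Assouad argument of Polyanskiy and Wu (2021; Sec. 2.3). Step 3 uses exponential weights in the manner of Combes and Thomas (1973).

PROOF OF LEMMA 3. We may assume that $\delta$ is smaller than a suitable constant.

*Step 1: discretization.* Put $J=\lceil\delta^{-2-1/s}\rceil$ and $y_i=i/J$ for $|i|\le J$. Let $\chi\ge0$ be a smooth function supported in $[-1,1]$ whose integer translates sum to 1, and put $\chi_i(y)=\chi(Jy-i)$. Give $\mathbb H=\mathbb R^{2J+1}$ the Hilbert norm $|u|^2=\sum_i(\nu\chi_i+1/J)u_i^2$. Define

$$\mathcal Iu=\sum_iu_i\chi_i,\qquad (Mu)_i=y_iu_i.$$

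The operator $M$ is self-adjoint. We have $\|\mathcal Iu\|\le|u|$ by Jensen's inequality, and $\|\mathcal Iu\|_{C^s}\le CJ^{q+1/2}|u|$. Pointwise, $|y\mathcal Iu-\mathcal IMu|\le J^{-1}\sum_i|u_i|\chi_i$. Thus, in the Hilbert–Schmidt norm of operators from $\mathbb H$ to $L_2(\nu)$,

$$\|y\mathcal I-\mathcal IM\|_{\rm HS}\le\sqrt{2J+1}\,/J\le2\delta.\tag{11}$$

With $\bar m=Ty$, define

$$A=T\mathcal I,\qquad S=A^*A+\delta^2,\qquad Du=T(y\mathcal Iu)-\bar m\,Au.$$

The eigenvalues of $S$ lie in $[\delta^2,2]$.

*Step 2: a Hilbert–Schmidt bound.* Let $v_j$ be an orthonormal basis of right singular vectors of $DS^{-1/2}$, and put $u_j=S^{-1/2}v_j$. Then $\|Au_j\|\le1$, $\ |u_j|\le1/\delta\le J^{1/2}$, and the functions $Du_j$ are orthogonal. Put $k=J^{4(q+3)}$. For $\theta\in\{-1,1\}^{2J+1}$ let

$$\varphi_\theta=1+k^{-1/2}\sum_j\theta_j\,\mathcal Iu_j,\qquad \Phi_\theta=\sum_j\theta_j\,Du_j.$$

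Then $\|\varphi_\theta-1\|_{C^s}\le Ck^{-1/2}J^{q+2}\le k^{-1/4}$. Hence $\varphi_\theta\in\mathcal F(2B)$ and $\|\Phi_\theta\|_\infty\le2k^{1/4}$.

Let $m_\theta$ be the regression function for the odds $e^g\varphi_\theta$. The odds $e^g$ have regression function $\bar m$, so (10) gives, uniformly in $x$,

$$\sqrt k\,(1+e^{-g})(m_\theta-\bar m)=\frac{1+e^g}{1+e^gT\varphi_\theta}\,\Phi_\theta=\Phi_\theta+O(1).$$

By (7) and $\log k\le C\ell$, there is therefore an estimator of $\Phi_\theta$ from $k$ observations whose mean squared error is at most $C\ell^{2b}$ for all $\theta$.

If $\theta$ and $\theta'$ differ only in coordinate $j$, then $\|T(e^g\varphi_\theta-e^g\varphi_{\theta'})\|\le Ck^{-1/2}$. Apply Lemma 1(ii) to the component of the estimator along $Du_j$, average over $\theta$, and sum over $j$. By orthogonality, the average mean squared error is at least $c\sum_j\|Du_j\|^2$. Hence $\|DS^{-1/2}\|_{\rm HS}\le C\ell^b$.

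By (11), the operator $D_1=AM-\bar mA$ also satisfies $\|D_1S^{-1/2}\|_{\rm HS}\le\lambda:=C\ell^b$. Now $SM-MS=A^*D_1-D_1^*A$ and $\|AS^{-1/2}\|_{\rm op}\le1$, so

$$\|S^{-1/2}(SM-MS)S^{-1/2}\|_{\rm HS}\le2\lambda.$$

In an orthonormal eigenbasis of $S$, with eigenvalues written as $e^{-2a_i}$, this reads

$$\sum_{i,j}M_{ij}^2\sinh^2(a_i-a_j)\le\lambda^2.\tag{12}$$

*Step 3: choice of weights.* For an integer $r$, let $\xi_r^2$ be the part of the sum in (12) with $\lfloor a_i\rfloor=r$. Put $\ell_0=\lfloor\ell/2\rfloor$. Call $r_0\in\{0,\dots,\ell_0-1\}$ *good* if

$$\sum_r\xi_r^2\,e^{-|r-r_0|/2}\le10\lambda^2/\ell_0.$$

The left sides add up to at most $5\lambda^2$, so at least $\ell_0/2$ integers are good. Let $f$ be the continuous function with $f(0)=0$ that has slope $1/2$ on $(r_0,r_0+1)$ for good $r_0$ and slope 0 elsewhere. In the eigenbasis of $S$, put

$$W=\mathrm{diag}\big(e^{-f(a_i)}\big),\qquad G=\tfrac12\big(WMW^{-1}-W^{-1}MW\big).$$

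Since $f$ has Lipschitz constant $1/2$,

$$|G_{ij}|=|M_{ij}|\sinh|f(a_i)-f(a_j)|\le e^{-|a_i-a_j|/2}\,|M_{ij}|\sinh|a_i-a_j|.$$

Consider the block of $G$ with $\lfloor a_i\rfloor=r$ and $\lfloor a_j\rfloor=r'$. Its norm is at most $Ce^{-|r-r'|/2}\xi_r$. It vanishes unless a good integer lies between $r$ and $r'$, inclusive, and in that case $\xi_r\le C\lambda\ell^{-1/2}e^{|r-r'|/4}$. So every block has norm at most $C\lambda\ell^{-1/2}e^{-|r-r'|/4}$. Summing over the block diagonals gives

$$\|G\|_{\rm op}\le C\ell^{\,b-1/2}.\tag{13}$$

We also have the operator inequalities

$$S\le2W^2,\qquad W^2\le C\delta^{1/4}+\delta^{-1}S.\tag{14}$$

The first holds because $S\le2$ and $f(a)\le\max(a,0)$. For the second, note that $f(a)\ge\ell_0/4$ if $a\ge\ell_0$, while $\delta^{-1}e^{-2a}\ge1$ if $a<\ell_0$.

*Step 4: conclusion.* Let $u\in\mathbb H$ have the entries $h(y_i)$ in the original coordinates. Then $|u|\le C$ and $\|\mathcal Iu-h\|_\infty\le CJ^{-\min(s,1)}\le C\delta$. Hence $\langle Su,u\rangle\le C\delta^2$, and (14) gives $|Wu|\le C\delta^{1/8}$.

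In the complexification of $\mathbb H$, the vector $v(\tau)=We^{\mathrm i\tau M}u$ satisfies $v'=\mathrm iWMW^{-1}v$. Since $G$ is the skew-adjoint part of $WMW^{-1}$, the derivative of $|v|^2$ is at most $2\|G\|_{\rm op}|v|^2$ in absolute value. Therefore

$$|v(\tau)|\le C\delta^{1/8}\exp\{|\tau|\,\|G\|_{\rm op}\}.$$

Put $\tau_0=c\ell^{3/2-b}$ with $c$ small. By (13) and (14), $\|Ae^{\mathrm i\tau M}u\|\le\sqrt2\,|v(\tau)|\le C\delta^{1/16}$ for $|\tau|\le\tau_0$. For these $\tau$ we also have $\|\mathcal Ie^{\mathrm i\tau M}u-e^{\mathrm i\tau y}h\|_\infty\le C(\delta+\tau_0/J)\le C\delta$. Consequently,

$$|\nu(e^{\mathrm i\tau y}h)|\le C\delta^{1/16},\qquad|\tau|\le\tau_0.$$

Extend $h$ to a periodic function with $C^s$ norm at most $C$. By Jackson's theorem, $h$ is within $C\tau_0^{-s}$ of a sum $\sum_{|j|\le\tau_0}z_je^{\mathrm ijy}$ with $|z_j|\le C$. Thus

$$\|h\|^2\le C\tau_0\delta^{1/16}+C\tau_0^{-s}\|h\|,$$

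and so $\|h\|\le C\tau_0^{-s}$. $\square$

**Lemma 4.** *Suppose that (A) and (B) hold, and let $\rho^*\in\mathcal R(B)$ be the true odds. With probability at least $1-Ce^{-c\sqrt n}$, we have $\|T(\widehat\rho_n-\rho^*)\|\le C\varepsilon_n^{1/2}$.*

PROOF OF LEMMA 4. The population version of (3) is $L(\rho)=p\sum_Q|\nu(I_Q\,T(\rho-\rho^*))|$. Let $\mathbb P_n$ be the empirical measure. Then

$$|\widehat L_n(\rho)-L(\rho)|\le\max_{e}\ (\mathbb P_n-P)\big[e(X)\{\Delta(1+\rho)-1\}\big],$$

where $e$ ranges over the $2^{|\mathcal Q_n|}$ sign functions that are constant on each cube. By Hoeffding's inequality,

$$P\Big\{\max_{\rho\in\mathcal R_n}|\widehat L_n(\rho)-L(\rho)|>\varepsilon_n\Big\}\le\exp\{C\varepsilon_n^{-\gamma}-cn\varepsilon_n^2\}\le Ce^{-c\sqrt n},\tag{15}$$

because $n\varepsilon_n^2=\varepsilon_n^{-\gamma-1}\ge\sqrt n$. Outside this event, $L(\widehat\rho_n)\le\min_{\mathcal R_n}L+2\varepsilon_n\le3\varepsilon_n$.

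By (A) and (B), the function $F=T(\widehat\rho_n-\rho^*)$ is bounded and oscillates by at most $C\varepsilon_n$ on the part of the support in each cube. Hence $\nu|F|\le L(\widehat\rho_n)/p+C\varepsilon_n\le C\varepsilon_n$, and so $\|F\|^2\le C\varepsilon_n$. $\square$

The last lemma concerns the laws used for the lower bounds. Given a rate function $\omega$, define $\sigma_0=1$ and $\sigma_j=\omega^{-1}(\sigma_{j-1})$. Then $\sigma_j\le\sigma_{j-1}/2$ and

$$N_n=\min\{j:\ \sigma_j\le n^{-1/2}\}.\tag{16}$$

Let $K>2q$ be an integer and let $0<w\le1$. Let $\alpha$ be the arcsine law on $[-1,1]$, and let $\alpha_K$ be the law of the real part of a uniformly chosen $2K$-th root of unity. The polynomials $t_0,\dots,t_K$ form an orthogonal basis of $L_2(\alpha_K)$, with squared norms 1 or $1/2$. On the support of $\alpha_K$ we have $t_{K+1}=t_{K-1}$ and $t_K^2=1$. Let $(V,U)$ have the law

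$$\Big[1+\frac12\sum_{j=1}^K\sigma_j\,t_j(v)\,t_j(u)\Big]\alpha(dv)\,\alpha_K(du),\qquad\text{and put }Y=wU.\tag{17}$$

The bracket lies in $[\frac12,\frac32]$, and the marginals are $\alpha$ and $\alpha_K$. A function $f$ on the support of $Y$ is determined by its coefficients $[f]_j=E[f(Y)t_j(U)]$, $0\le j\le K$, and these may be prescribed freely. We have

$$T_Kf(v):=E[f(Y)|V=v]=[f]_0+\frac12\sum_{j=1}^K\sigma_j[f]_j\,t_j(v).\tag{18}$$

By Markov's inequality, $T_Kf$ has Lipschitz constant at most $C\|f\|_\infty$. Put

$$m[f]=\frac{T_Ky+T_K(yf)}{1+\max(T_Kf,0)}.$$

For $\varphi>0$, $m[\varphi]$ is the regression function when (17) is the complete-case law and $\varphi$ is the odds. Finally, define

$$h_K(y)=c\,(w/K)^sH_K(y/w),\qquad H_K(u)=(1-u^2)^q\,t_K(u)\,I\{|u|\le1\}.$$

The Appendix shows that, for a small enough $c$ depending only on $s$,

$$\|h_K\|_{C^s}\le1/2.\tag{19}$$

In particular, $1+h_K\in\mathcal F(B)$.

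**Lemma 5.** *With norms taken under (17), for any $f$ and any $\varphi>0$,*

$$\|T_Kf\|^2\asymp\sum_{j=0}^K\sigma_j^2[f]_j^2,\qquad \|m[f]-m[\varphi]\|^2\le Cw^2\sum_{j=0}^K\omega(\sigma_j)^2[f-\varphi]_j^2.\tag{20}$$

*Furthermore, $\|h_K\|\ge c(w/K)^s$. If $K=N_n+2q$, then $\|T_Kh_K\|\le Cn^{-1/2}$.*

PROOF OF LEMMA 5. The first relation in (20) follows from (18). The Chebyshev recursion gives $[yf]_j=\frac w2([f]_{j-1}+[f]_{j+1})$, where $[f]_{-1}=[f]_1$ and $[f]_{K+1}=[f]_{K-1}$. Therefore $\|T_K(yf)\|^2\le Cw^2\sum_j\omega(\sigma_j)^2[f]_j^2$. Since $|m[\varphi]|\le w$, we also have

$$|m[f]-m[\varphi]|\le|T_K(y(f-\varphi))|+w\,|T_K(f-\varphi)|.$$

These two bounds give the second relation.

By Jensen's inequality, $EH_K(U)^2=E(1-U^2)^{2q}\ge4^{-q}$, which gives the lower bound on $\|h_K\|$. If $j<K-2q$, then $(1-u^2)^qt_j(u)$ has degree less than $K$ and is orthogonal to $t_K$, so $[h_K]_j=0$. Thus $\|T_Kh_K\|\le C\sigma_{K-2q}$, and (16) completes the proof. $\square$

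PROOF OF THEOREM 1

The observed law determines $\nu$. Let $\rho_0,\rho_1\in\mathcal R(B)$ have the same observed law, so that $h=\rho_1-\rho_0$ satisfies $Th=0$. Since $m$ is identified, (10) gives $T(yh)=0$.

Suppose that $T(y^jh)=0$. For small $\epsilon>0$, the odds $\rho_0(1+\epsilon y^j)$ and $\rho_1(1+\epsilon y^j)$ lie in $\mathcal R(2B)$ by (8), and they have the same observed law. So $T(yh(1+\epsilon y^j))=0$, that is, $T(y^{j+1}h)=0$.

By induction and the Weierstrass theorem, $T(h\varphi)=0$ for every continuous $\varphi$. Hence $h=0$ by (9). The second statement follows by letting $B$ vary, and its converse direction is immediate from (2). $\square$

PROOF OF THEOREM 2

Put $\kappa=1/(2\gamma+7)$. By Lemmas 2 and 4, for large $n$ and with probability at least $1-Ce^{-c\sqrt n}$,

$$\|\widehat\pi_n-\pi\|\le\|\widehat\rho_n-\rho^*\|\le CN(n^{-\kappa})^{-s}.\tag{21}$$

For $0<\delta'\le1$ we have $\omega(\delta't)\ge\delta'\omega(t)$, and hence $\omega^{(j)}(\delta'\delta)\ge\delta'\omega^{(j)}(\delta)$. This implies $N(\delta\delta')\le N(\delta)+N(\delta')$, so $N_n\le\lceil1/(2\kappa)\rceil N(n^{-\kappa})$. This proves (5), after the constants are enlarged to cover small $n$. The risk bound follows because $|\widehat\pi_n-\pi|\le1$ and $N_n=O(\log n)$. $\square$

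PROOF OF COROLLARY 1

If $R_k(m;2B)\to0$, then $\omega(t)=2t+\sup_kR_k(m;2B)\min(1,t\sqrt k)$ is a rate function that satisfies (4). Apply Theorem 2 and the Borel–Cantelli lemma. $\square$

PROOF OF THEOREM 3

We use the following fact here and in the next proof. For a known function $F(x)$,

$$\nu(\rho F)=E[(1-\Delta)F(X)]\big/E\Delta.\tag{22}$$

Replace the expectations by sample means, and truncate the denominator below at the known lower bound for $p$. The resulting estimator has mean squared error at most $C\|F\|^2/n$.

*The model.* Take $w=1$. For $K>2q$, let $\nu_K$ be the law of $X=(Z_1,Z_2,V)$ and $Y$, where $(V,Y)$ follows (17) and an independent fair coin decides between

$$Z=(1/K,\,0)\qquad\text{and}\qquad Z=(1/K-1,\,Y).$$

Let $\mathcal N=\{\nu_K:K>2q\}$, and let $\mathcal X$ be the union of the supports of $X$. Let $\mathcal G=\{g_0,g_1\}$, where $g_0=0$ and

$$g_1(x)=0\ \text{ if }z_1>0,\qquad g_1(x)=-\log\big(1+h_K(z_2)\big)\ \text{ if }z_1=1/K-1.$$

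Neither function depends on $v$, so $V$ is an instrument.

A value of $z$ with $z_1=1/K-1$ is at distance at least $cK^{-2}$ from all other possible values, and $|g_1|\le CK^{-s}$ there. Thus (A) holds with $\beta=\min(1,s/2)$. Under $\nu_K$, the function $T\varphi$ equals $T_K\varphi(v)$ on $\{z_1>0\}$ and $\varphi(z_2)$ on $\{z_1<0\}$. These two parts of the support are at distance at least 1, so (B) holds.

*The lower bound.* Take $K=N_n+2q$, and compare $(\nu_K,g_0,1)$ with $(\nu_K,g_1,1+h_K)$. Their odds differ by $h_K(y)I\{z_1>0\}$, $\nu_K$-a.e. Lemmas 5 and 1(ii) give $R_n(\pi;B)\ge cK^{-s}\ge cN_n^{-s}$.

*The regression estimator.* Any one observation reveals $K$. On $\{z_1<0\}$ we know that $m=z_2$. On $\{z_1>0\}$ we have $m=m[\varphi](v)$, which remains to be estimated.

Let $g_{i^*}$ be the true member of $\mathcal G$. Put $\varphi_i=\varphi\,(1+h_K)^{i-i^*}$ for $i=0,1$, so that $\varphi=\varphi_{i^*}$. Whatever $i^*$ is,

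$$[\varphi_i]_j=2\,\nu_K\Big(\rho\,I\{z_1<0\}\,\big(1+h_K(z_2)\big)^i\,t_j(z_2)\Big).$$

By (22), the first half of the sample yields functions $\widehat\varphi_0,\widehat\varphi_1$ with $E[\widehat\varphi_i-\varphi_i]_j^2\le C/n$ for all $i$ and $j$. Since $\sum_j\omega(\sigma_j)^2<\infty$, (20) gives

$$E\|T_K(\widehat\varphi_i-\varphi_i)\|^2+E\|m[\widehat\varphi_i]-m[\varphi_i]\|^2\le C/n,\qquad i=0,1.\tag{23}$$

Let $e$ be a unit vector of $L_2(\alpha)$ in the direction of $T_K(\widehat\varphi_1-\widehat\varphi_0)$, taking $e=1$ if this function is zero. Use (22) on the second half of the sample to estimate

$$\langle T_K\varphi,e\rangle=2\,\nu_K\big(\rho\,I\{z_1>0\}\,e(v)\big)$$

by $\widehat a$, with mean squared error at most $C/n$. Let $\hat\imath$ minimize $|\widehat a-\langle T_K\widehat\varphi_i,e\rangle|$ over $i=0,1$. Then

$$\|T_K(\widehat\varphi_{\hat\imath}-\widehat\varphi_{i^*})\|\le2\,|\widehat a-\langle T_K\widehat\varphi_{i^*},e\rangle|.$$

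Together with (23), this gives $E\|T_K(\varphi_{\hat\imath}-\varphi)\|^2\le C/n$.

Every rate function satisfies $\omega(\sigma)\le\omega(n^{-1/2})(1+\sigma\sqrt n)$. Moreover, $\sum_j[\varphi_{\hat\imath}-\varphi]_j^2\le C$ by Bessel's inequality. So (20) yields

$$E\|m[\varphi_{\hat\imath}]-m[\varphi]\|^2\le C\omega(n^{-1/2})^2\Big(1+nE\|T_K(\varphi_{\hat\imath}-\varphi)\|^2\Big)\le C\omega(n^{-1/2})^2.$$

By (23), the estimator $m[\widehat\varphi_{\hat\imath}]$ obeys the same bound, uniformly over $\mathcal N\times\mathcal G\times\mathcal F(2B)$. This proves (4) for the model. Theorem 2 then gives the matching upper bound on $R_n(\pi;B)$. $\square$

PROOF OF THEOREM 4

*Part (i).* Argue as for (21), with Lemma 3 in place of Lemma 2. This is possible because $T(e^gh)=e^gTh$ and $g$ is bounded.

*Part (ii).* Choose a rate function $\omega$ and widths $w_K\in(0,1]$. Let $\nu_K$ be the law of $X=(1/K,V)$ and $Y$, with $(V,Y)$ as in (17) for $w=w_K$. Take $\mathcal N=\{\nu_K:K>2q\}$ and $\mathcal G=\{0\}$. Assumptions (A) and (B) hold with $\beta=1$. Comparing $\varphi=1$ with $\varphi=1+h_K$, Lemmas 5 and 1(ii) give

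$$R_n(\pi;B)\ge c\,(w_K/K)^s,\qquad K=N_n+2q.\tag{24}$$

To estimate $m$, note again that the data reveal the true $K$. By (18), $[\varphi]_0=\nu_K\rho$ and $[\varphi]_j=4\nu_K(\rho\,t_j(v))/\sigma_j$ for $1\le j\le K$. Estimate these coefficients by (22) when $j<N_n$, and by zero otherwise. By (20), the resulting function $\widehat\varphi$ satisfies

$$E\|m[\widehat\varphi]-m\|^2\le Cw_K^2\bigg(\sum_{j\le K,\ j<N_n}\frac{\omega(\sigma_j)^2}{n\sigma_j^2}+\sum_{j\ge N_n}\omega(\sigma_j)^2\bigg).$$

By (16) and the monotonicity of $\omega(t)/t$, each term of the first sum is at most $\omega(n^{-1/2})^2$. The terms of the second sum decrease geometrically, and the first of them has the same bound. Hence

$$R_n(m;2B)^2\le C\,\omega(n^{-1/2})^2\,\sup_K\,w_K^2\min(K,N_n).\tag{25}$$

For the first two rows of Table 1, take $\omega(t)=2t$ and $w_K=K^{b-1/2}$, where $0\le b\le1/2$. Then $w_K^2\min(K,N_n)\le N_n^{2b}$, so (25) gives (7). The bound (24) becomes $c(\log n)^{-(3/2-b)s}$, which matches part (i).

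For the last three rows, take $w_K=1$ and use the last three functions in (6), respectively. In the first, replace $b$ by $b-1/2$. In the second, replace $a$ by any $a'\in(a,1/2)$. In the third, replace $a$ by $2a$. In each case (25) gives the required rate for $m$, and the order of $N_n$ is unchanged. So (24) matches Theorem 2. $\square$

PROOF OF THEOREM 5

For fixed $\rho\in\mathcal R_n$ and $f\in\mathcal C_n$, the mean of $\Delta(1+\rho)I\{f(X)\ne Y^\dagger\}$ differs from $\mathrm{err}(f)$ by at most $\|\rho-\rho^*\|$. As in (15), all the corresponding sample means are within $\varepsilon_n$ of their expectations, with probability at least $1-Ce^{-c\sqrt n}$. On this event, the excess error of $\widehat f_n$ is at most $2\varepsilon_n+2\|\widehat\rho_n-\rho^*\|$. The proof of Theorem 2 bounds $\|\widehat\rho_n-\rho^*\|$ by $CN_n^{-s}$ with the required probability, and $\varepsilon_n=O(N_n^{-s})$. $\square$

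## Appendix

PROOF OF (19)

Differentiating $t_K(u)=\cos(K\arccos u)$ gives $|t_K^{(i)}(u)|\le CK^i(1-u^2)^{-i}$ for $|u|<1$ and $i\le\lceil s\rceil$. By Leibniz's rule,

$$|H_K^{(i)}(u)|\le CK^i(1-u^2)^{q-i}.$$

Since $q>\lceil s\rceil$, these derivatives tend to zero at $\pm1$, so $H_K$ has $\lceil s\rceil$ continuous derivatives on $\mathbb R$. Put $\eta=w/K\le1$, and let $c$ be the constant in the definition of $h_K$. Then $\|h_K^{(i)}\|_\infty\le Cc\,\eta^{s-i}$ for $i\le\lceil s\rceil$. With $k=\lceil s\rceil-1$, it follows that

$$|h_K^{(k)}(y)-h_K^{(k)}(y')|\le Cc\min\big(\eta^{s-k},\ \eta^{s-k-1}|y-y'|\big)\le Cc\,|y-y'|^{s-k}.$$

Thus $\|h_K\|_{C^s}\le Cc$, where $C$ depends only on $s$. $\square$

## References

Beppu, K. and Morikawa, K. (2023). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

Breunig, C., Mammen, E., and Simoni, A. (2018). Nonparametric estimation in case of endogenous selection. *J. Econometrics* **202** 268–285.

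Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154** 1–15.

Kang, B., Polyanskiy, Y., and Teh, A. (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *J. Am. Statist. Assoc.* **106** 157–165.

Li, W., Miao, W., and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *J. R. Stat. Soc. Ser. B* **85** 913–935.

Mojirsheibani, M., Pouliot, W., and Shakhbandaryan, A. (2022). On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

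Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* **103** 175–187.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. *J. Am. Statist. Assoc.* **117** 1916–1930.
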